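# Shorter explanations via Shapley trees, and a quadratic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given queries to a model $f$ and an instance $x$, we seek a small set of features of $x$ that determines $f(x)$ up to error $\varepsilon$. Blanc, Lange, and Tan gave a polynomial-time algorithm that succeeds on a $1-\delta$ fraction of uniformly random binary instances. Their analysis yields explanations of size $O(\mathcal C(f)^6/(\varepsilon\delta)^{30})$, where $\mathcal C(f)$ is the average certificate complexity.

We reduce the size to $\widetilde O(\mathcal C(f)^3/(\varepsilon\delta^3))$, and to a quadratic in $\mathcal C(f)$ for noise-stable models. Our algorithm handles every product distribution over finite alphabets, and its query complexity is logarithmic in the dimension. It samples features in proportion to their Shapley values, and its analysis rests on a new inequality between Shapley values and certificates.

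We also prove that nearly quadratic size is necessary for every polynomial-query algorithm, even on noise-stable models, and that the factor $1/\varepsilon$ is nearly optimal for explanations read off a decision tree.

## 1 Introduction

A prediction can be explained by exhibiting a few features that are enough to produce it. Ribeiro, Singh, and Guestrin [RSG18] proposed such explanations under the name *anchors*. We use the terminology of Blanc, Lange, and Tan [BLT21].

Throughout, $\mu=\mu_1\times\dots\times\mu_d$ is a fully supported product distribution on a finite set $X=X_1\times\dots\times X_d$, with $d\ge2$.

**Definition 1 (Certificates).** A set $S\subseteq[d]$ is an *$\varepsilon$-error certificate* for $f:X\to\{0,1\}$ at $x$ if
$$\Pr_{y\sim\mu}[f(y)\ne f(x)\mid y_S=x_S]\le\varepsilon .$$
It is *exact* if $\varepsilon=0$. We write $\mathcal C(f,x)$ for the minimum size of an exact certificate at $x$, and $\mathcal C(f)=\mathbb E_{x\sim\mu}[\mathcal C(f,x)]$.

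The main theorem of [BLT21] concerns the uniform distribution on the Boolean cube. With $\mathrm{poly}(d,\mathcal C(f),1/\varepsilon,1/\delta)$ time and queries, it finds an $\varepsilon$-error certificate of size $\mathrm{poly}(\mathcal C(f),1/\varepsilon,1/\delta)$ for a $1-\delta$ fraction of instances. Tracking parameters through the proof gives size $O(\mathcal C(f)^6/(\varepsilon\delta)^{30})$.

**Our main result.** We improve the size, the query complexity, and the class of distributions.

**Theorem 1.** *There is an algorithm that takes an instance $x$, parameters $\varepsilon,\delta\in(0,\frac12]$, query access to a nonconstant $f:X\to\{0,1\}$, and sample access to the marginals of $\mu$, and has the following guarantees.*

*(a) For every $x$, its output is an $\varepsilon$-error certificate with probability at least $1-\delta$.*

*(b) With probability at least $1-\delta$ over $x\sim\mu$ and its own randomness, it returns an $\varepsilon$-error certificate of size*
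$$O\!\left(\frac{\mathcal C(f)^3}{\varepsilon\delta^3}\log\frac1{\varepsilon\delta}\right),$$
*using $P\log d$ queries and $P\,d\log d$ time, where $P=\mathrm{poly}(\mathcal C(f),1/\varepsilon,1/\delta)$.*

*(c) If the noise sensitivity of $f$ satisfies $\mathrm{NS}_\rho(f)\le(\varepsilon\delta/100)^3$ for some $\rho\in(0,1)$, then the size in (b) is also*
$$O\!\left(\frac{\mathcal C(f)^2}{\rho\,\varepsilon\delta^2}\log\frac1{\varepsilon\delta}\right).$$

*The algorithm is given neither $\mathcal C(f)$ nor $\rho$.*

**Lower bounds.** By Markov's inequality, a $1-\delta$ fraction of instances have exact certificates of size at most $\mathcal C(f)/\delta$. No efficient algorithm comes close to this size, even with constant error. Both of the following theorems concern the uniform distribution on $\{0,1\}^d$, and $c>0$ is a small absolute constant.

**Theorem 2 (All algorithms).** *Let $\delta\le\frac18$ and $k\ge4$, with $K=k/\delta$ sufficiently large. Let $1\le Q\le2^{K/\log^2K}$. For some $d=O(K^2)$, every randomized $Q$-query algorithm has a model $f$ with $\mathcal C(f)\le k$ on which it fails, with probability more than $\delta$, to return a $\frac1{10}$-error certificate of size at most*
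$$\frac{cK^2}{\log^2K\,\log(QK)}.$$

For fixed $\varepsilon$ and $\delta$, the hard models satisfy the hypothesis of Theorem 1(c) with $1/\rho=O(\log^2K)$. So for fixed $\varepsilon\le\frac1{10}$ and $\delta\le\frac18$, the best size achievable with polynomially many queries on models this stable is $\widetilde\Theta(\mathcal C(f)^2)$.

Call a method *tree-based* if its output is always a prefix of the path of $x$ in a decision tree, possibly random, chosen independently of $x$. Our algorithm and that of [BLT21] are both tree-based.

**Theorem 3 (Tree-based methods).** *Let $\varepsilon\le\frac1{10}$, $\delta\le\frac18$, $k\ge4$, and $K=k/\delta\ge c^{-1}\log(1/\varepsilon)$. There is a model $f$ with $\mathcal C(f)\le k$ on which every tree-based method, regardless of running time, fails with probability more than $\delta$ to return an $\varepsilon$-error certificate of size at most*
$$\frac{cK^2}{\varepsilon\log^2(K/\varepsilon)}.$$

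### 1.1 Prior work on certificates and decision trees

**Approximate certificates.** The algorithm of [RSG18] is a heuristic without a size guarantee. [BLT21] apply Smyth's theorem [Smy02] to obtain a tree of depth quadratic in $\mathcal C(f)$. They then follow one path of a greedy tree whose depth is cubic in that depth. They ask about more general feature distributions, and about splitting rules based on Shapley values. Theorem 1 addresses both questions.

**Exact certificates.** For monotone models, exact certificates can be found with a number of queries polynomial in the *worst-case* certificate complexity and logarithmic in $d$ [BKLT22, GM22]. General models need exponentially many queries [BKLT22]. That lower bound demands zero error on a worst-case instance. Theorem 2 allows constant error on a random instance.

**Influence inequalities.** Turturean's proof of the Aaronson–Ambainis conjecture [Tur26], explained in [BDST26], bounds the maximum influence from below in terms of average-case fractional certificates. Huffstutler, Miloschewsky, and Podder [HMP26] combine this with greedy splitting by influence, a strategy analyzed earlier in [BLT20]. Bansal, Lovett, and Sinha [BLS26] obtain trees of depth cubic in the worst-case cost of a given family of fractional certificates.

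These papers do not treat certificate finding, but they are the closest work to our upper bound. On the uniform cube, if the rarer label has probability $p$, Turturean's inequality gives a feature of influence $\Omega(p^2/\mathcal C(f)^2)$. Inserted into the argument of [HMP26], this already gives a cubic dependence on $\mathcal C(f)$. However, its progress per step is quadratic in $p$, which costs a factor $1/\varepsilon^2$ in size. Our progress is nearly linear in $p$, which yields the dependence on $\varepsilon$ that Theorem 3 shows to be nearly optimal for trees.

### 1.2 Our approach and techniques

The upper bound has three components.

- *Charging steps to certificates.* Fix a minimum exact certificate $C_x$ for every $x$. We measure a split by the probability that it lands in $C_x$. These probabilities sum to at most $\mathcal C(f)$ along the path, so no comparison with an optimal tree is needed.
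- *A certificate–Shapley inequality.* The Shapley values that we use sum to the entropy of the label. We show that a noticeable share of this entropy belongs to features that often lie in $C_x$. As in [KSS11, Smy02], we separate frequent features from rare ones and apply Reimer's lemma. The new step turns the resulting hybrid instance into an information bound that survives random erasures.
- *Sparse estimation.* Only large Shapley values matter, and their locations can be found by binary search.

For the lower bound, we build a model that rejects instances with unusually many occurrences of a pattern. Any short explanation the algorithm can find plants too many occurrences and so triggers rejection. Short exact certificates exist because of exceptions to this rule, but the exceptions are too sparse to find by queries.

### 1.3 Preliminaries

**Restrictions.** A restriction $\alpha$ assigns values to $|\alpha|$ features, and $f_\alpha$ is the induced function of the free features. We write $p(f)=\min_b\Pr[f(x)=b]$.

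**Noise.** The noise sensitivity $\mathrm{NS}_\rho(f)$ is the probability that $f$ changes when each feature is resampled independently with probability $\rho$. The influence $\mathrm{Inf}_i(f)$ is the probability that $f$ changes when only feature $i$ is resampled.

**Information.** Entropy $H$ and mutual information $I$ are in nats, and inside them $f$ denotes the random label $f(x)$. Elsewhere $\log$ is base 2. The binary entropy function $h$ satisfies
$$h(a)\le a\ln(e/a)\le\min\{2a^{1/2},3a^{2/3}\},\qquad |h(a)-h(b)|\le h(|a-b|).$$
Independence of the features gives
$$I(f;x_i\mid x_U)=I(x_i;f,x_U)\qquad(i\notin U),\tag{1}$$
so this quantity is nondecreasing in $U$. If $x'$ is obtained from $x$ by resampling outside $U$, then
$$H(f\mid x_U)\le h\big(\Pr[f(x)\ne f(x')]\big).\tag{2}$$
This follows from $h(a)\le h(2a(1-a))$ and Jensen's inequality.

A *$t$-random subset* contains each element independently with probability $t$.

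## 2 From splitting rules to certificates

A *splitting rule* is a randomized procedure that takes a restriction $\alpha$, makes queries to $f$, and returns a free feature. It does not see the instance being explained. Fixing independent random coins at each restriction therefore defines an implicit decision tree in the sense of [BLT21].

> **FindCertificate**$(f,x,\varepsilon,\delta)$
>
> Start with $\alpha=\varnothing$. For $s=0,1,\dots,d$:
>
> 1. Draw $\Theta(\varepsilon^{-1}\log((s+2)/\delta))$ independent samples $y$ from $\mu$ conditioned on $\alpha$.
> 2. If $f(y)\ne f(x)$ for at most a $3\varepsilon/4$ fraction of them, return the features fixed by $\alpha$.
> 3. Otherwise, obtain a feature $i$ from the splitting rule and extend $\alpha$ by the value $x_i$.

The procedure always stops by $s=d$. Say that the test in Step 2 *errs* if it accepts when the true error exceeds $\varepsilon$, or rejects when the true error is at most $\varepsilon/2$. By a Chernoff bound, with a suitable constant in Step 1, test $s$ errs with probability at most $\delta/(16(s+1)^2)$. Thus, for every $x$,
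$$\Pr[\text{some test errs}]\le\delta/8.\tag{3}$$

Fix a minimum exact certificate $C_x$ for each $x$. For a feature $i$ left free by $\alpha$, let $w_i(\alpha)=\Pr[i\in C_x\mid\alpha]$.

Let $\alpha_0,\dots,\alpha_d$ be the full path of $x\sim\mu$ under the splitting rule, ignoring the tests. Conditioned on $\alpha_0,\dots,\alpha_s$, the instance $x$ has distribution $\mu$ conditioned on $\alpha_s$. Set
$$p_0=\varepsilon\delta/16.$$

**Lemma 4 (Hitting certificates $\Rightarrow$ certificate finding).** *Let $\mathcal G$ be a set of restrictions, $s_0\ge0$ an integer, and $\Gamma>0$. Suppose that:*

1. *With probability at least $1-\delta/2$, all of $\alpha_0,\dots,\alpha_d$ lie in $\mathcal G$.*
2. *For every $\alpha\in\mathcal G$ with $|\alpha|\ge s_0$ and $p(f_\alpha)\ge p_0$, the feature $i$ chosen at $\alpha$ satisfies $\mathbb E[w_i(\alpha)]\ge p(f_\alpha)/\Gamma$.*

*Then, with probability at least $1-\delta$, FindCertificate returns an $\varepsilon$-error certificate of size at most $s_0+32\,\Gamma\,\mathcal C(f)/(\varepsilon\delta)$.*

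*Proof.* Write $p_s=p(f_{\alpha_s})$ and $e_s=\Pr_y[f(y)\ne f(x)\mid\alpha_s]$. Since $\mathbb E[e_s\mid\alpha_s]=2p_s(1-p_s)$, Markov's inequality gives
$$\Pr[e_s>\varepsilon/2\mid\alpha_s]\le4p_s/\varepsilon.$$

Call step $s$ *regular* if $s\ge s_0$, $\alpha_s\in\mathcal G$, and $p_s\ge p_0$. Let $Y$ count the regular steps with $e_s>\varepsilon/2$, and let $i_s$ be the feature chosen at $\alpha_s$. By the second hypothesis, and because the $i_s$ are distinct,
$$\mathbb E[Y]\le\frac4\varepsilon\sum_{s<d}\mathbb E\big[p_s\mathbf 1[s\text{ regular}]\big]\le\frac{4\Gamma}\varepsilon\sum_{s<d}\Pr[i_s\in C_x]\le\frac{4\Gamma\,\mathcal C(f)}\varepsilon.$$
Hence $Y\le32\Gamma\mathcal C(f)/(\varepsilon\delta)$ except with probability $\delta/8$.

For each label $b$, consider the first $s$, if any, at which $\Pr[f=b\mid\alpha_s]<p_0$. The probability that such an $s$ exists and $f(x)=b$ is at most $p_0$. So, except with probability $2p_0\le\delta/8$, the label $f(x)$ has conditional probability at least $p_0$ along the whole path. In that case $p_s<p_0$ implies $e_s=p_s\le\varepsilon/2$.

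Exclude these two failure events, the event in (3), and the event that the path leaves $\mathcal G$. Their total probability is less than $\delta$. Every step $s\ge s_0$ that adds a feature now has $e_s>\varepsilon/2$ and is regular, so it is counted by $Y$. The output has size at most $s_0+Y$ and error at most $\varepsilon$. ∎

## 3 Certificate complexity, Shapley values, and Reimer's lemma

We use the Shapley values of the set function $U\mapsto I(f;x_U)$. Covert, Lundberg, and Lee [CLL20] studied these as a global measure of feature importance.

**Definition 2 (Shapley values).** Draw $t$ uniformly from $[0,1]$, and let $U$ be a $t$-random subset of $[d]\setminus\{i\}$. The *Shapley value* of feature $i$ is
$$\varphi_i(f)=\mathbb E_{t,U}\big[I(f;x_i\mid x_U)\big].$$

Equivalently, $U$ is the set of features preceding $i$ in a random order. The chain rule, (1), and (2) give
$$\sum_i\varphi_i(f)=h(p(f)),\qquad 0\le\varphi_i(f)\le h(\mathrm{Inf}_i(f)).\tag{4}$$

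### 3.1 Disjoint witnesses

A set $J$ of coordinates *witnesses* $x\in A$ if every point agreeing with $x$ on $J$ belongs to $A$. Write $\bar\sigma$ for the bitwise complement of $\sigma$.

**Reimer's lemma [Rei00].** *Let $A,B\subseteq\{0,1\}^n$. The number of $\sigma$ for which $\sigma\in A$ and $\sigma\in B$ have disjoint witnesses is at most $|\{\sigma\in A:\bar\sigma\in B\}|$.*

We need the dual form due to Kahn, Saks, and Smyth. We include its short derivation to cover arbitrary finite product spaces.

**Corollary 5 (Dual BKR inequality [KSS11]).** *Let $x,y$ be independent samples from a finite product probability space, and let $A,B$ be events. The probability that $x\in A$ and $y\in B$ have disjoint witnesses is at most $\Pr[A\cap B]$.*

*Proof.* Fix $x$ and $y$. Let $x^\sigma$ take coordinate $i$ from $y$ if $\sigma_i=1$, and from $x$ otherwise. Put $A^*=\{\sigma:x^\sigma\in A\}$ and $B^*=\{\sigma:x^{\bar\sigma}\in B\}$.

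Disjoint witnesses for $x^\sigma\in A$ and $x^{\bar\sigma}\in B$ also witness $\sigma\in A^*$ and $\sigma\in B^*$. By Reimer's lemma, at most $|\{\sigma:x^\sigma\in A\cap B\}|$ strings $\sigma$ admit them. Now average over $x$ and $y$, noting that $(x^\sigma,x^{\bar\sigma})$ has the same distribution as $(x,y)$ for each $\sigma$. ∎

### 3.2 A certificate–Shapley inequality

Let $\Psi_\rho(f)=\mathbb E_U[H(f\mid x_U)]$, where $U$ is a $(1-\rho)$-random subset of the features. By (2) and concavity, $\Psi_\rho(f)\le h(\mathrm{NS}_\rho(f))$.

**Theorem 6.** *Let $f$ be nonconstant and $p=p(f)$. Choose any exact certificate $C_x$ for each $x$, and let $w_i=\Pr[i\in C_x]$. If $K\ge1$ and $\sum_iw_i\le K$, then*
$$\sum_iw_i\,\varphi_i(f)\ge\frac{p^2}{320K^2}.$$
*If in addition $\Psi_\rho(f)\le p/16$, then the sum is at least $\rho p^2/(128K)$.*

*Proof.* By symmetry, assume $\Pr[f=0]=p$. Partition the features into
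$$V=\{i:w_i\ge p/(8K)\}\qquad\text{and}\qquad L=[d]\setminus V.$$
We bound $\sum_{i\in V}\varphi_i(f)$ from below.

*Step 1: resampling $V$ often creates a short certificate for the other label.* Let
$$A=\{z:f(z)=1,\ \mathcal C(f,z)\le4K\},$$
and draw $x,y\sim\mu$ independently. By Markov's inequality, with probability at least $1/4$ we have $f(x)=1$ and $|C_x|\le4K$. In that case $C_x$ witnesses $x\in A$. Also,
$$\Pr[C_x\cap C_y\cap L\ne\varnothing]\le\sum_{i\in L}w_i^2\le p/8.$$
So with probability at least $p/4-p/8=p/8$, the set $C_x$ witnesses $x\in A$, the set $C_y$ witnesses $f(y)=0$, and the two are disjoint within $L$.

Condition on $x_V$ and $y_V$. Apply Corollary 5 on the coordinates in $L$ to the events $\{u:(x_V,u)\in A\}$ and $\{u:f(y_V,u)=0\}$, and then average over $x_V,y_V$. With $z=(x_V,y_L)$, we obtain
$$\Pr[z\in A\text{ and }f(y)=0]\ge p/8.\tag{5}$$

*Step 2: a surviving certificate forces information.* Fix $U\subseteq[d]$ and put
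$$J(U)=I(f;x_{U\cap V}\mid x_{U\cap L}).$$
Let $P_U$ and $Q_U$ be the distributions of $y_U$ and $z_U$, respectively, conditioned on $f(y)=0$. By independence, $J(U)=I(x_{U\cap V};f,x_{U\cap L})$. Expand this as an average of relative entropies over the two values of $f$, and keep only the term for $f=0$. This gives
$$J(U)\ge p\cdot\mathrm{KL}(P_U\,\|\,Q_U).$$

Let $E_U$ be the set of assignments to $U$ that force $f=1$. Then $P_U(E_U)=0$, so data processing gives
$$\mathrm{KL}(P_U\,\|\,Q_U)\ge-\ln(1-Q_U(E_U))\ge Q_U(E_U).$$
If $z\in A$, a $t$-random subset $U_t\subseteq[d]$ contains a minimum certificate of $z$ with probability at least $t^{4K}$. Together with (5), this shows
$$\mathbb E[J(U_t)]\ge\frac p8\,t^{4K}.\tag{6}$$

*Step 3: from information to Shapley values.* By the chain rule and the monotonicity in (1),
$$J(U)\le\sum_{i\in U\cap V}I(f;x_i\mid x_{U\setminus\{i\}})\le\sum_{i\in V}I(f;x_i\mid x_{U\setminus\{i\}}).$$
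Take $U=U_t$ and integrate over $t$:
$$\sum_{i\in V}\varphi_i(f)\ge\int_0^1\mathbb E[J(U_t)]\,dt\ge\frac p{8(4K+1)}\ge\frac p{40K}.\tag{7}$$
Multiplying by $p/(8K)$ proves the first claim.

For the second claim, (6) at $t=1$ says that $H(f\mid x_L)\ge p/8$. For $t\ge1-\rho$,
$$\mathbb E[J(U_t)]=\mathbb E\big[H(f\mid x_{U_t\cap L})-H(f\mid x_{U_t})\big]\ge H(f\mid x_L)-\Psi_\rho(f)\ge\frac p{16}.$$
The integral in (7) is therefore at least $\rho p/16$. Multiply again by $p/(8K)$. ∎

## 4 An efficient algorithm based on Shapley trees

### 4.1 Estimating Shapley values

**Lemma 7 (Sparse estimation).** *Given $K\ge1$ and $\xi\in(0,1)$, one can compute a nonnegative vector $\widehat\varphi$ using $\mathrm{poly}(K/\xi)\log d$ queries and $\mathrm{poly}(K/\xi)\,d\log d$ time, with the following guarantee. If $\mathcal C(f)\le K$, then with probability at least $1/2$,*
$$\varphi_i(f)-\xi\le\widehat\varphi_i\le\varphi_i(f)\qquad\text{for all }i.$$

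*Proof.* Put $\tau=\xi^2/4$ and $r=\tau/(4K)$. By (4), at most $1/\xi$ features have $\varphi_i(f)>\xi$, and each of them has $\mathrm{Inf}_i(f)\ge\tau$.

We first locate these features. In one trial, draw $x,y\sim\mu$ and an $r$-random subset $W\subseteq[d]$. Consider the sequence of hybrids that replaces the coordinates of $x$ in $W$ by those of $y$, one at a time. If its endpoints have different labels, use binary search to find a step that changes the label, and record that feature.

Fix $i$ with $\mathrm{Inf}_i(f)\ge\tau$, and let $x'$ be $x$ with $x_i$ replaced by $y_i$. Suppose that $i\in W$, that $f(x)\ne f(x')$, and that $W\setminus\{i\}$ avoids minimum certificates of both $x$ and $x'$. Then the label changes only at step $i$, so the trial records $i$. This happens with probability at least $r(\tau-2rK)=r\tau/2$. Hence $O(\log(2/\xi)/(r\tau))$ trials record every feature with $\varphi_i(f)>\xi$, with probability at least $3/4$.

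Next we estimate $\varphi_i(f)$ for each recorded $i$. With $t,U$ as in Definition 2,
$$\varphi_i(f)=\mathbb E_{t,U,x}\Big[h\big(\Pr[f=1\mid x_U]\big)-h\big(\Pr[f=1\mid x_{U\cup\{i\}}]\big)\Big].$$
Replace each conditional probability by an empirical mean of $N$ samples. Since $|h(a)-h(b)|\le2\sqrt{|a-b|}$, this changes the expectation by $O(N^{-1/4})$. By Hoeffding's inequality, $\mathrm{poly}(K/\xi)$ queries then suffice to estimate all recorded values within $\xi/2$, with probability at least $3/4$.

Subtract $\xi/2$ from each estimate and replace negative results by zero. Set all unrecorded entries to zero. ∎

**Definition 3 (Shapley tree).** The *Shapley tree* is given by the following splitting rule. At a restriction $\alpha$ with $|\alpha|=s$, apply Lemma 7 to $f_\alpha$ with parameters
$$K_s=s+1,\qquad \xi_s=\frac{p_0^2}{640(s+1)^3}.$$
Choose feature $i$ with probability proportional to $\widehat\varphi_i$. If $\widehat\varphi=0$, choose the first free feature.

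The accuracy increases with depth, so the rule does not need to know $\mathcal C(f)$.

### 4.2 Proof of Theorem 1

Run FindCertificate with the Shapley tree. Part (a) follows from (3). We prove (b) and (c) together by checking the hypotheses of Lemma 4.

Let $K=4\mathcal C(f)/\delta$, $s_0=\lceil K\rceil$, and $k(\alpha)=\sum_{i\text{ free}}w_i(\alpha)$.

- For (b), put $\kappa=K$ and $\mathcal G=\{\alpha:k(\alpha)\le K\}$.
- For (c), put $\kappa=\min\{K,1/\rho\}$, and also require $\Psi_\rho(f_\alpha)\le p_0/16$ for membership in $\mathcal G$.

*The path stays in $\mathcal G$.* The quantity $k(\alpha_s)$ is the conditional expectation of the number of features of $C_x$ that are still free. It is therefore a nonnegative supermartingale, starting at $\mathcal C(f)$. By the maximal inequality, it ever exceeds $K$ with probability at most $\delta/4$.

Conditioning cannot increase entropy on average, so $\Psi_\rho(f_{\alpha_s})$ is also a nonnegative supermartingale. In case (c) it starts at a value at most $h(\mathrm{NS}_\rho(f))\le3(\varepsilon\delta/100)^2$. It ever exceeds $p_0/16=\varepsilon\delta/256$ with probability at most $\delta/4$.

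*Each regular step makes progress.* Let $\alpha\in\mathcal G$, with $s=|\alpha|\ge s_0$ and $p=p(f_\alpha)\ge p_0$. The free parts of the sets $C_x$ are exact certificates for $f_\alpha$, of average size $k(\alpha)\le K$. Theorem 6 gives
$$\sum_iw_i(\alpha)\,\varphi_i(f_\alpha)\ge\frac{p^2}{320K\kappa}.$$
Since $\mathcal C(f_\alpha)\le K\le K_s$, the guarantee of Lemma 7 holds with probability at least $1/2$. When it does,
$$\sum_iw_i(\alpha)\,\widehat\varphi_i\ge\frac{p^2}{320K\kappa}-\xi_sK\ge\frac{p^2}{640K\kappa},
\qquad
\sum_i\widehat\varphi_i\le h(p)\le p\ln\frac e{p_0}.$$
The chosen feature therefore satisfies $\mathbb E[w_i(\alpha)]\ge p/\Gamma$, where $\Gamma=1280\,K\kappa\ln(e/p_0)$.

By Lemma 4, with probability at least $1-\delta$ the output is an $\varepsilon$-error certificate of size at most
$$\lceil K\rceil+\frac{8\Gamma K}\varepsilon=O\!\left(\frac{K^2\kappa}\varepsilon\log\frac1{\varepsilon\delta}\right).$$
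This gives both size bounds. Step $s$ makes $\mathrm{poly}(s+1,1/\varepsilon,1/\delta)\log d$ queries, and takes time at most $d\log d$ times such a polynomial. Summing over the steps gives the resource bounds. ∎

## 5 Lower bounds on succinctness

All distributions in this section are uniform on a Boolean cube.

### 5.1 A tribes model whose certificates plant marks

We use a variant of the Tribes function [BL85]. Fix $\varepsilon\le\frac1{10}$ and integers $m\ge2$ and $R=2^b\ge2$. Let $n$ be the least integer for which $\theta:=(1-1/R)^n\le10\varepsilon/m$. Then
$$\theta\ge5\varepsilon/m,\qquad n\le R\ln\frac m{10\varepsilon}+1.$$

The input has $m$ rows, each with $n$ cells, and each cell has $b$ bits. A cell is *marked* if all its bits are $1$. Let $g=1$ exactly when every row contains a marked cell. Then
$$\Pr[g=0]\le10\varepsilon,\qquad\Pr[g=1]\ge(1-1/m)^m\ge1/4.$$
A $1$-input has an exact certificate of size $mb$, consisting of one marked cell per row. A $0$-input has one of size $n$, consisting of one zero from each cell of a row without marks.

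For a restriction $\alpha$, let $q_a$ be the conditional probability that cell $a$ is marked. Define the *surplus*
$$Z(\alpha)=\sum_a\max\{q_a-1/R,\,0\}.$$

**Lemma 8.** *If $\Pr[g=0\mid\alpha]\le1.1\varepsilon$, then $Z(\alpha)\ge m/8$.*

*Proof.* Suppose $Z(\alpha)<m/8$. Then more than $m/2$ rows contribute less than $1/4$ each to the surplus. Such a row has no mark with probability
$$\prod_a(1-q_a)\ge\theta\prod_a\big(1-2\max\{q_a-1/R,0\}\big)\ge\theta/2,$$
where the products range over its cells. The rows are independent given $\alpha$, so
$$\Pr[g=0\mid\alpha]\ge1-e^{-m\theta/4}\ge1-e^{-5\varepsilon/4}>1.1\varepsilon.\qquad∎$$

**Introducing $\delta$.** Choose $j\ge0$ with $8\delta\le2^{-j}<16\delta$. For a model $f_0$, let $f$ be the AND of $f_0$ and $j$ new *gate* bits. Then
$$\mathcal C(f)\le1+2^{-j}(j+\mathcal C(f_0))\le2+16\delta\,\mathcal C(f_0).$$
For $k\ge4$ and $K=k/\delta$, this is at most $k$ whenever $\mathcal C(f_0)\le K/32$.

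An $\varepsilon$-error certificate at a $1$-input of $f$ restricts to one for $f_0$. The gate is on with probability at least $8\delta$. So it suffices to prove failure probability greater than $1/8$ conditioned on the gate being on.

### 5.2 Proof of Theorem 2

Construct $g$ with $\varepsilon=1/10$. For a small constant $c_1$, take $m=\lfloor c_1K/\log K\rfloor$, and let $R$ be the largest power of two that is at most $c_1K/(\log K\log(QK))$. For large $K$ we have $2\le R\le m$ and $n\le2R\ln m$.

There are $N=mn$ cells and $d_0=Nb=O(K^2)$ bits. Let $u(z)$ count the marked cells of $z$. Put
$$\lambda=\mathbb E[u]=N/R\le2m\ln m,\qquad\Delta=m/32.$$
Note that $\lambda+2\Delta<N$. A Chernoff bound gives
$$\Pr[u>\lambda+\Delta]\le e^{-\Omega(m/\log m)}\le1/d_0.\tag{8}$$

*The visible model.* Define $F=g\wedge[u\le\lambda+2\Delta]$. We claim that
$$|\alpha|\le mR/32\quad\Longrightarrow\quad\Pr[F=0\mid\alpha]>0.11.\tag{9}$$
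This is immediate if $\Pr[g=0\mid\alpha]>0.11$. Otherwise, Lemma 8 gives $Z(\alpha)\ge4\Delta$. At most $|\alpha|$ cells have $q_a<1/R$, so
$$v:=\mathbb E[u\mid\alpha]\ge\lambda+4\Delta-|\alpha|/R\ge\lambda+3\Delta.$$
Given $\alpha$, the count $u$ is a sum of independent indicators and has variance at most $v$. By Chebyshev's inequality,
$$\Pr[u\le\lambda+2\Delta\mid\alpha]\le\frac v{(v-\lambda-2\Delta)^2}\le\frac{\lambda+3\Delta}{\Delta^2}=O\!\left(\frac{\log m}m\right).$$
This proves (9).

*The hidden certificates.* We add a random DNF that approximates a threshold, an idea used for Majority by O'Donnell and Wimmer [OW07]. Set
$$\eta=\frac{10^{-4}}Q,\qquad
\ell=\left\lceil\frac N\Delta\ln\frac{2\ln d_0}\eta\right\rceil,\qquad
T=\left\lceil\Big(1-\frac{\lambda+\Delta}N\Big)^{-\ell}\ln d_0\right\rceil.$$
Draw $T$ independent lists, each consisting of $\ell$ independent uniformly random cells. Let $D(z)=1$ if some list contains no marked cell of $z$. A given list has this property with probability $(1-u(z)/N)^\ell$. Hence, for each fixed $z$,
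$$u(z)\le\lambda+\Delta\quad\Longrightarrow\quad\Pr_D[D(z)=0]\le1/d_0,\tag{10}$$
$$u(z)>\lambda+2\Delta\quad\Longrightarrow\quad\Pr_D[D(z)=1]\le2\ln d_0\cdot e^{-\ell\Delta/N}\le\eta.\tag{11}$$

The hard model is
$$f_D=g\wedge\big([u\le\lambda+2\Delta]\vee D\big).$$
We have $F\le f_D\le g$. By (11), $\Pr_D[f_D(z)\ne F(z)]\le\eta$ for every $z$.

If $g(z)=0$, then $\mathcal C(f_D,z)\le n$. If $g(z)=D(z)=1$, then $\mathcal C(f_D,z)\le mb+\ell$: certify $g$, and add one zero from each cell of a satisfied list. By (8) and (10), the remaining case has probability at most $2/d_0$ over $z$ and $D$, and there $d_0$ bits suffice. Since $\ell=O(R\log K\log(QK))$,
$$\mathbb E_D[\mathcal C(f_D)]\le n+mb+\ell+2=O(c_1K).$$
For small enough $c_1$, Markov's inequality gives $\mathcal C(f_D)\le K/32$ with probability at least $0.99$.

*The algorithm cannot tell the models apart.* Fix the algorithm's coins and an instance with the gate on and $F=1$. Run the algorithm on the gated version of $F$. Its queries and its output $S$ do not depend on $D$. Let $\alpha$ be the restriction of the non-gate bits given by $S$.

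Except with probability $Q\eta$ over $D$, the run on the gated version of $f_D$ is identical. By Markov's inequality, except with probability $100\eta$ we also have $\Pr[f_D\ne F\mid\alpha]\le0.01$. When both hold, (9) shows that either $|S|>mR/32$ or $S$ has error more than $1/10$.

Conditioned on the gate being on, the failure probability averaged over $D$ is therefore at least
$$(1-Q\eta-100\eta)\Pr[F=1]\ge0.98\,(1/4-1/d_0)\ge0.2.$$
Discarding those $D$ with $\mathcal C(f_D)>K/32$ loses at most $0.01$. So some remaining $D$ gives conditional failure probability greater than $1/8$. Finally, $mR=\Omega(K^2/(\log^2K\log(QK)))$. ∎

**The hard models are noise-stable.** A bit affects $g$ only if the other bits of its cell are $1$ and the other cells of its row are unmarked. Its influence is thus at most $4\theta/R\le4/(mR)$. The gated version of $g$ therefore has total influence $O(\log^2K)$. By (8), it differs from the hard model $f$ on at most a $1/d_0$ fraction of inputs. Resampling one feature at a time gives
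$$\mathrm{NS}_\rho(f)\le O(\rho\log^2K)+2/d_0.$$
For fixed $\varepsilon,\delta$ and large $K$, the hypothesis of Theorem 1(c) holds with $\rho=\Theta(1/\log^2K)$.

### 5.3 Proof of Theorem 3

Let $\Lambda=\log(K/\varepsilon)$. Construct $g$ with the given $\varepsilon$, with $m=\lfloor c_1K/\Lambda\rfloor$, and with $R$ the largest power of two that is at most $c_1K/(\varepsilon\Lambda)$. The hypothesis on $K$ ensures $m,R\ge2$. For a small constant $c_1$,
$$\mathcal C(g)\le mb+10\varepsilon n\le11c_1K+1\le K/32.$$

Use the gated version of $g$. Fix a decision tree and condition on the gate being on. Let $Z'_s$ be the sum of $q_a$ over the cells touched by the first $s$ queries. Untouched cells have $q_a=1/R$, so $Z'_s\ge Z(\alpha_s)$.

Each $q_a$ is a martingale along the path, and each query touches at most one new cell. Thus $Z'_s$ is a nonnegative submartingale with $\mathbb E[Z'_s]\le s/R$. For $s<mR/64$, Doob's inequality gives
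$$\Pr\Big[\max_{t\le s}Z'_t\ge m/8\Big]\le\frac{8s}{mR}<\frac18.$$

By Lemma 8, outside this event no prefix of length at most $s$ is an $\varepsilon$-error certificate for a $1$-input. Since $\Pr[g=1]\ge1/4$, the conditional failure probability exceeds $1/8$. The same holds for random trees by averaging. Finally, $mR=\Omega(K^2/(\varepsilon\Lambda^2))$. ∎

## 6 Conclusion

Sampling features by their Shapley values gives explanations of size $\widetilde O(\mathcal C(f)^3/(\varepsilon\delta^3))$ under every finite product distribution, with a logarithmic dependence on $d$ in the number of queries. For noise-stable models the size is quadratic in $\mathcal C(f)$, and no polynomial-query algorithm achieves a smaller exponent.

**Limitations.** For general models we do not determine the optimal exponent of $\mathcal C(f)$, which lies between 2 and 3. The lower bound in $\varepsilon$ covers only tree-based methods. Our upper bound needs independent features, both in (1) and in Corollary 5.

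**Future directions.**

- *Closing the gap.* Can a polynomial-time algorithm achieve size $\widetilde O(\mathcal C(f)^2)$ for all models, with $\varepsilon$ and $\delta$ fixed?
- *Going beyond trees.* Can an algorithm that inspects all of $x$ achieve size polynomial in $\mathcal C(f)$, $1/\delta$, and $\log(1/\varepsilon)$? By Theorem 3, it could not be tree-based.
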